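# Sufficient Richness for Deep Neural Networks with Applications to Adaptive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Parameter convergence in adaptive control rests on persistence of excitation. For linear models it can be checked by counting the frequencies in the reference input, but for deep neural networks it is usually assumed. This paper shows that along every band-limited trajectory, the Jacobian of a deep network with respect to all of its parameters is persistently exciting exactly when the regressor of an affine model is. The result holds for any depth and widths, for activations including Sigmoid, Tanh, SiLU, Mish and GELU, and for all parameters that meet an explicit irreducibility condition. Consequently, for a single-input plant of order $n$, $\lceil n/2\rceil$ sinusoids are necessary and sufficient for local exponential convergence of every layer, whatever the size of the network. The level of excitation is also determined. For a Sigmoid or Tanh network with $m$ random neurons in its last hidden layer, it is $\exp(-m^{1/d+o(1)})$, where $d$ is the dimension of the set filled out by the input to that layer.**

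## I. Introduction

Deep neural networks are now used in adaptive controllers that update all layers online [1]. A network with $L\ge1$ hidden layers is a function $\psi(x,\theta)$ given by

$$a^0=x,\qquad z^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\sigma(z^\ell),\qquad \psi(x,\theta)=z^{L+1}. \tag{1}$$

Here $x\in\mathbb R^n$, the vector $\theta$ collects all of the $W^\ell$ and $b^\ell$, and the activation $\sigma$ acts entrywise. The Jacobian $J(x,\theta)=\partial\psi(x,\theta)/\partial\theta$ plays the role of the regressor, and parameter convergence is proved by assuming that it is persistently exciting.

For linear plants, Boyd and Sastry [2] replaced this assumption with a test known as sufficient richness: the reference input needs one spectral line per unknown parameter.

The main contribution of this paper is a sufficient richness theorem for (1). Along any band-limited trajectory, and for every network without constant, duplicated or disconnected neurons, $J(x_t,\theta)$ is persistently exciting if and only if $[\,1\;\;x_t^\top]$ is. So the number of frequencies needed depends only on the state dimension. The theorem covers a larger class of trajectories, defined by a growth condition that we show is sharp.

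The size of the network appears instead in the level of excitation. For a wide random last hidden layer, we give upper and lower bounds on this level whose exponents match up to logarithmic factors. The number of frequencies decides whether excitation holds, while their rational independence governs how strong it is.

Our starting point is the work of Lamperski [3], who proved that almost all choices of one hidden layer give linearly independent neurons. This yields excitation for trajectories that visit certain points, which depend on the weights. Multilayer networks and more explicit conditions were left open. Geometric conditions are known for radial basis functions [4], [5] and for one layer of step or ReLU units [6], [7].

The other closely related topic is identifiability from the full input-output map [8]–[11]. The columns of $J$ were shown to be independent on $\mathbb R^n$ by Fukumizu [12] for shallow sigmoidal networks, and by Grohs and Trödler [13] for deep Tanh networks. We borrow from this literature the idea of finding a pole that belongs to only one neuron. However, independence on $\mathbb R^n$ does not imply excitation, because a trajectory can stay in the zero set of a combination of the columns. Example 4 shows this for a single neuron.

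Section II proves linear independence along trajectories, and Section III derives the results on excitation and adaptive control. Section IV concludes.

*Notation:* The imaginary unit is $j$, the Euclidean norm is $\|\cdot\|$, and $D=d/dt$. For an entire function $f$, $M(r,f)=\max_{|t|\le r}|f(t)|$. Hyperplanes are affine. In estimates, $c$ and $C$ are positive constants that may change from line to line.

## II. Linear Independence Along a Trajectory

### A. Activations, Parameters, and Trajectories

We say that $\sigma$ has *logistic type* if

$$\sigma(s)=\frac{P(s,e^s)}{Q(e^s)},$$

where $P(s,Y)$ and $Q(Y)$ are real polynomials with no common factor, and $Q$ has a non-zero complex root but no positive root.

The set $\Pi=\{s\in\mathbb C: Q(e^s)=0\}$ is symmetric about the real axis and does not meet it. Let $h$ be the smallest positive imaginary part of a point of $\Pi$. Among the finitely many points with imaginary part $h$, let $s_-\le s_+$ be the extreme real parts. Set $\kappa=s_-+s_+$.

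***Example** 1:* Sigmoid and SiLU have logistic type with $Q=1+Y$. Tanh and Tanhshrink have logistic type with $Q=1+Y^2$. In these cases $\kappa=0$. Mish has $P=s(Y^2+2Y)$ and $Q=Y^2+2Y+2$, so $\kappa=\log 2$.

***Example** 2:* GELU is $\sigma(s)=s\Phi(s)$, where $\Phi$ is the standard normal distribution function and $\phi=\Phi'$. It does not have logistic type. For GELU, set $\kappa=0$.

From now on, $\sigma$ has logistic type or is GELU. Call $\theta$ *irreducible* if, for each $\ell=1,\dots,L$, the rows $(w_i,b_i)$ of $(W^\ell,b^\ell)$ and the matrix $W^{\ell+1}$ satisfy:

1. $w_i\ne0$ for all $i$.
2. $(w_i,b_i)\neq(w_k,b_k)$ and $(w_i,b_i)\ne(-w_k,\kappa-b_k)$ for all $i\ne k$.
3. No column of $W^{\ell+1}$ is zero.

These conditions exclude finitely many proper affine subspaces. For Tanh, they are the regularity conditions of [11], [13].

A trajectory $x:\mathbb R\to\mathbb R^n$ is *nearly band-limited* if it extends to an entire function and, for every $\epsilon>0$, there is a constant $C_\epsilon$ such that

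$$\|x_{t+js}\|\le C_\epsilon\exp\big(e^{\epsilon|s|}\big)\qquad\text{for all }t,s\in\mathbb R. \tag{2}$$

***Example** 3:* A bounded signal with spectrum in $[-\Omega,\Omega]$ satisfies $\|x_{t+js}\|\le Ce^{\Omega|s|}$. A bounded signal convolved with a Gaussian satisfies $\|x_{t+js}\|\le Ce^{Cs^2}$. Both are nearly band-limited, and neither needs to be periodic or stationary. Condition (2) is preserved by convolution with an integrable impulse response.

### B. Differential Fields

The functions of time in this section are quotients of complex-valued analytic functions on $\mathbb R$. A *differential field* is a field of such functions that contains $\mathbb C$ and is closed under $D$. A ring closed under $D$ is *simple* if its only ideals closed under $D$ are zero and the whole ring.

The next lemma collects classical facts of Kolchin–Ostrowski type. See [14], [15]. Short proofs are included.

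***Lemma** 1: Let $K$ be a differential field.*

*(a) Let $G\supset K\setminus\{0\}$ be a multiplicative group with $Dg/g\in K$ for all $g\in G$. Elements of $G$ whose pairwise ratios lie outside $K$ are linearly independent over $K$, and the ring $K[G]$ is simple.*

*(b) Say that $Df_1,\dots,Df_m\in K$ and that no non-trivial complex linear combination of the $f_i$ lies in $K$. Then the $f_i$ are algebraically independent over $K$, and $K[f_1,\dots,f_m]$ is simple.*

*(c) If $R$ is simple, $f$ lies in its fraction field, and $Df=af+b$ with $a,b\in R$, then $f\in R$.*

*Proof:* (a) Take a shortest relation $g_1+\dots+g_m=0$ in $G$ with pairwise ratios outside $K$, and scale it so that $g_1=1$. Since $Dg_i\in Kg_i$, differentiating gives a shorter relation unless all of the $g_i$ are constant. Both cases are contradictions.

Similarly, in a non-zero ideal closed under $D$, take a non-zero sum of as few elements of $G$ as possible, scaled so that one term is $1$. Its derivative has fewer terms, and so is zero. Thus the ideal contains a non-zero constant.

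(b) Extend $D$ to the polynomial ring $K[T_1,\dots,T_m]$ by $DT_i=Df_i$. In a non-zero ideal closed under $D$, take a monic element $p$ whose leading monomial is smallest in a graded order. Then $Dp=0$.

The operators $\partial/\partial T_i$ commute with $D$. So if $\deg p\ge1$, some partial derivative of $p$ is a polynomial $a+\sum c_iT_i$ of degree one that is annihilated by $D$. Then the $c_i$ and $a+\sum c_if_i$ are constant, contrary to assumption. Hence $p=1$, and the polynomial ring is simple. The kernel of $T_i\mapsto f_i$ is a proper ideal closed under $D$, so it is zero.

(c) The non-zero ideal $\{r\in R: rf\in R\}$ is closed under $D$, since $(Dr)f=D(rf)-arf-br$. So it contains $1$. ∎

Let $V\subset K$ be a real vector space of real analytic functions, with $1\in V$. Call the pair $(K,V)$ *admissible* if the following holds for every non-constant $u\in V$:

- When $\sigma$ has logistic type, $e^u\notin K$.
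- When $\sigma$ is GELU, $e^{uv}\notin K$ for all non-zero $v\in V$, and $(\Phi(u)-c)/\phi(u)\notin K$ for all $c\in\mathbb C$.

We will show that admissibility holds at the input and passes from each layer to the next.

***Lemma** 2: If $x$ is nearly band-limited and $V$ is spanned by $1$ and the entries of $x$, then $(K,V)$ is admissible for some $K$.*

*Proof:* Let $\mathcal E$ be the ring of entire functions $f$ such that, for each $\epsilon>0$, $\log M(r,f)\le e^{\epsilon r}$ for all large $r$. It contains $V$, and Cauchy's estimates show that it is closed under $D$. Let $K$ be its fraction field.

Every entire function in $K$ belongs to $\mathcal E$. This follows from the standard bounds on the Nevanlinna characteristic of entire functions $f$ and $g\neq0$ [16]:

$$T(r,f)\le\log^+M(r,f)\le3T(2r,f),\qquad T(r,f/g)\le T(r,f)+T(r,g)+O(1).$$

Let $F$ be entire with $M(r,F)\ge e^r$ for large $r$. Let $g$ be entire, non-constant, and bounded on $\mathbb R$. We claim that $F\circ g\notin K$.

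Pólya's inequality [17] gives an absolute constant $c>0$ such that $M(r,F_1\circ g_1)\ge M(cM(r/2,g_1),F_1)$ for entire $F_1,g_1$ with $g_1(0)=0$. Taking $g_1=g-g(0)$ and $F_1=F(\cdot+g(0))$ yields

$$\log M(r,F\circ g)\ge cM(r/2,g)-O(1).$$

So if $F\circ g\in K$, then $g$ has exponential type zero. Bernstein's inequality [18] then gives $\sup_{\mathbb R}|Dg|\le\tau\sup_{\mathbb R}|g|$ for every $\tau>0$, making $g$ constant. This proves the claim.

The claim applies to $F=\exp$. It also applies to $F=(\Phi-c)/\phi$, which grows like $e^{s^2/2}$ on at least one real half-axis.

It remains to check, for GELU, that $uv$ is non-constant. Otherwise $uv$ is a non-zero constant. Then $u$ has no complex zeros, and both $u$ and $1/u$ are real and bounded on $\mathbb R$. So $u=e^g$ with $g$ entire, non-constant, and bounded on $\mathbb R$. Since $u\in K$, this contradicts the claim. ∎

### C. An Intermediate Result on a Single Layer

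The next result gives independence over a field of time-varying coefficients. This stronger form of independence is what allows layers to be composed.

***Proposition** 1: Let $(K,V)$ be admissible. Let $z_1,\dots,z_m\in V$ be non-constant, and assume that the functions $z_i-z_k$ and $z_i+z_k-\kappa$ are non-zero for $i\ne k$. Then:*

*(a) The $2m+1$ functions $1,\sigma(z_i),\sigma'(z_i)$ are linearly independent over $K$.*

*(b) They lie in a differential field $K^+\supset K$ such that $(K^+,V^+)$ is admissible, where $V^+$ is the real span of $1,\sigma(z_1),\dots,\sigma(z_m)$.*

*Proof for logistic type:* Put $i$ and $k$ in the same class if $z_i-qz_k$ is constant for some rational $q$. Within a class $I$, we can write

$$z_i=q_i\zeta_I+b_i,$$

with non-zero integers $q_i$, real numbers $b_i$, and a non-constant $\zeta_I\in V$. Set $Y_I=e^{\zeta_I}$.

Modulo constants, the $\zeta_I$ generate a free abelian group. Let $y_1,\dots,y_d\in V$ represent a basis, and set $E_i=e^{y_i}$. By admissibility, no monomial $E^\nu$ with $0\ne\nu\in\mathbb Z^d$ lies in $K$. So Lemma 1(a) shows that $R=K[E_1^{\pm1},\dots,E_d^{\pm1}]$ is a Laurent polynomial ring in $d$ independent variables, and that it is simple. Each $Y_I$ is a constant times a monomial $E^{\nu_I}$ with $\nu_I\neq0$. Let $K^+$ be the fraction field of $R$.

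The ring $R$ has unique factorization. For a prime $p\in R$, let $\operatorname{ord}_pf$ be the exponent of $p$ in $f\in K^+$. Simplicity implies that $p$ does not divide $Dp$. Hence, for $f\ne0$,

$$\operatorname{ord}_p(Df/f)\ge-1,\qquad\text{and}\qquad \operatorname{ord}_pf<0\implies\operatorname{ord}_pDf\le-2. \tag{3}$$

We will show that if $\alpha_i,\beta_i\in K$ are not all zero, then

$$g=\sum_i\big(\alpha_i\sigma(z_i)+\beta_i\sigma'(z_i)\big)\quad\text{has }\operatorname{ord}_pg<0\text{ for some prime }p. \tag{4}$$

This gives $g\notin K$, which is (a). It also gives (b). Indeed, a non-constant $u\in V^+$ then has $\operatorname{ord}_pDu\le-2$ for some $p$, so (3) rules out $Du=Df/f$ with $f\in K^+$.

To prove (4), discard the indices with $\alpha_i=\beta_i=0$. The terms in class $I$ sum to $g_I(Y_I)$, where $g_I(Y)$ is the rational function over $K$ obtained by replacing $e^{z_i}$ with $e^{b_i}Y^{q_i}$.

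A non-constant function is transcendental over $\mathbb C$, so $P(z_i,\rho)\ne0$ at every root $\rho$ of $Q$. Thus the non-zero poles of the term $\sigma(z_i)$ are exactly the complex numbers $Y=e^s$ with $q_is+b_i\in\Pi$. Since $d/ds$ acts on $P/Q$ as $\partial_s+Y\partial_Y$, the term $\sigma'(z_i)$ has the same non-zero poles, with orders larger by one. So the $i$th summand of $g$ has a pole at each of them.

Fix a non-empty class $I$, let $q=\max_{i\in I}|q_i|$, and consider the line $\operatorname{Im}s=h/q$. On this line, $q_is+b_i\in\Pi$ has solutions only when $|q_i|=q$. The rightmost solution has real part

$$\frac{s_+-b_i}{q}\quad\text{if }q_i=q,\qquad\qquad\frac{b_i-s_-}{q}\quad\text{if }q_i=-q.$$

These numbers are distinct, since a tie would give $z_i=z_k$ or $z_i+z_k=\kappa$. The largest one therefore gives a pole that belongs to exactly one index in $I$. So $g_I$ has a pole at some $\eta\in\mathbb C\setminus\{0\}$.

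The binomial $Y_I-\eta$ is not a unit of $R$, so it has a prime factor $p$. A polynomial over $K$ that is non-zero at $\eta$, when evaluated at $Y_I$, is congruent modulo $p$ to a non-zero element of $K$. It follows that $\operatorname{ord}_pg_I(Y_I)<0$.

It remains to show that no other class $I'$ has $\operatorname{ord}_pg_{I'}(Y_{I'})<0$. If one did, then $p$ would divide $Y_{I'}-\eta'$ for some $\eta'\in\mathbb C\setminus\{0\}$. The fraction field of $R/(p)$ has transcendence degree $d-1$ over $K$, and in it both $E^{\nu_I}$ and $E^{\nu_{I'}}$ belong to $K$. So $a\nu_I=a'\nu_{I'}$ for some non-zero integers $a,a'$. But then $a\zeta_I-a'\zeta_{I'}$ is constant, and the classes coincide. This proves (4). ∎

*Proof for GELU:* Write $\phi_i=\phi(z_i)$ and $\Phi_i=\Phi(z_i)$. Admissibility gives $\phi_i\notin K$. It also gives $\phi_i/\phi_k\notin K$ for $i\ne k$, because the factors of $z_k^2-z_i^2=(z_k-z_i)(z_k+z_i)$ are non-zero and are not both constant.

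Let $G$ be the group generated by $K\setminus\{0\}$ and the $\phi_i$. Let $R=K[G]$, with fraction field $F$. By Lemma 1(a), $R$ is simple and is the direct sum of the distinct lines $Kg$, $g\in G$. Each line is closed under $D$.

Suppose that $f=\sum c_i\Phi_i\in F$, with $c_i\in\mathbb C$ and, say, $c_1\ne0$. Since $Df\in R$, Lemma 1(c) gives $f\in R$. The component $f_1$ of $f$ in $K\phi_1$ satisfies $Df_1=c_1D\Phi_1$. So $(\Phi_1-c)/\phi_1\in K$ for some constant $c$, contradicting admissibility.

Lemma 1(b) now shows that the $\Phi_i$ are algebraically independent over $F$, and that $F[\Phi_1,\dots,\Phi_m]$ is simple. Let $K^+$ be its fraction field.

A relation over $K$ among the functions in (a) has the form

$$\gamma+\sum_i\beta_iz_i\phi_i+\sum_i(\alpha_iz_i+\beta_i)\Phi_i=0.$$

Independence of the $\Phi_i$ gives $\alpha_iz_i+\beta_i=0$. Independence of $1,\phi_1,\dots,\phi_m$ then gives $\gamma=\beta_i=0$. This proves (a).

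For (b), let $\deg$ denote total degree in the $\Phi_i$, extended to quotients by subtraction. Differentiation does not raise the degree, so $\deg(Df/f)\le0$ for all non-zero $f\in K^+$. It preserves the degree of any polynomial that has a non-constant coefficient of top degree.

Take $u,v\in V^+$, with $u$ non-constant and $v\neq0$. The top coefficients of $uv$ are real multiples of $z_i$ or of $z_iz_k$, which are non-constant by admissibility of $(K,V)$. So $\deg D(uv)=\deg(uv)\ge1$, and therefore $e^{uv}\notin K^+$. The case $v=1$ gives $\deg Du=\deg u=1$.

Finally, $f=(\Phi(u)-c)/\phi(u)$ is non-zero and satisfies

$$Df-Du=u(Du)f.$$

If $f\in K^+$, then Lemma 1(c) makes it a polynomial in the $\Phi_i$. The right side then has degree $\deg f+2$, while the left side has degree at most $\max\{\deg f,1\}$. This is impossible. ∎

### D. Linear Independence of the Network Jacobian

***Theorem** 1: Let $\theta$ be irreducible, and let $x$ be a nearly band-limited trajectory that is not contained in a hyperplane. If $J(x_t,\theta)v=0$ for all $t$ in an interval of positive length, then $v=0$.*

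*Proof:* Regard all quantities in (1) as functions of $t$. By analyticity, $J(x_t,\theta)v=0$ for all $t$. Let $V_\ell$ be the real span of $1$ and the entries of $a^\ell$.

We first move forward through the network. Lemma 2 gives an admissible pair $(K_0,V_0)$, and $1$ and the entries of $a^0$ are linearly independent over $\mathbb R$. Assume that the same holds at layer $\ell-1$, where $\ell\le L$. Then conditions 1 and 2 of irreducibility show that the entries of $z^\ell$ satisfy the hypotheses of Proposition 1. So we obtain an admissible pair $(K_\ell,V_\ell)$, and

$$1,\ \sigma(z_i^\ell),\ \sigma'(z_i^\ell)\ \text{ lie in }K_\ell\text{ and are linearly independent over }K_{\ell-1}. \tag{5}$$

By induction, (5) holds for $\ell=1,\dots,L$.

Let $(\tilde W^\ell,\tilde b^\ell)$ be the blocks of $v$, and let $\tilde z^\ell$ be the derivative of $z^\ell$ with respect to $\theta$ in the direction $v$. Then $\tilde z^1=\tilde W^1x+\tilde b^1$, and

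$$\tilde z_k^{\ell+1}=\tilde b_k^{\ell+1}+\sum_i\tilde W^{\ell+1}_{ki}\,\sigma(z_i^\ell)+\sum_i\big(W^{\ell+1}_{ki}\tilde z_i^\ell\big)\,\sigma'(z_i^\ell). \tag{6}$$

By induction, the entries of $\tilde z^\ell$ lie in $K_{\ell-1}$.

We now move backward, starting from $\tilde z^{L+1}=Jv=0$. If $\tilde z^{\ell+1}=0$, then (5) and (6) give $\tilde b^{\ell+1}=0$, $\tilde W^{\ell+1}=0$, and $W^{\ell+1}_{ki}\tilde z^\ell_i=0$ for all $k$ and $i$. Condition 3 then gives $\tilde z^\ell=0$. At the last step, $\tilde W^1x+\tilde b^1=0$, so $\tilde W^1=0$ and $\tilde b^1=0$. ∎

***Remark** 1:* A restriction on the activation is needed. For ReLU, rescaling a neuron gives a null vector of $J$. Softplus satisfies $\sigma(\sigma(s)+b)=\sigma(b)+\sigma(s+b-\sigma(b))$. So for two Softplus neurons joined in series by a unit weight, the three biases enter the output through only two combinations.

## III. Application to Persistence of Excitation

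### A. A Necessary and Sufficient Condition

A matrix signal $\Omega_t$ is *persistently exciting* if there are $T>0$ and $0<\alpha\le\beta$ such that

$$\alpha I\preceq\int_t^{t+T}\Omega_\tau^\top\Omega_\tau\,d\tau\preceq\beta I\qquad\text{for all }t\ge0. \tag{7}$$

The following is the main result of the paper.

***Theorem** 2: Let $x$ be nearly band-limited and let $\theta$ be irreducible. Then $J(x_t,\theta)$ is persistently exciting if and only if $[\,1\;\;x_t^\top]$ is. In that case, (7) holds for every $T>0$, with $\alpha$ and $\beta$ uniform over any compact set of irreducible parameters.*

*For Sigmoid and Tanh, irreducibility is also necessary for $J(x_t,\theta)$ to be persistently exciting.*

*Proof:* The upper bounds hold because $x$ is bounded.

Assume that $[\,1\;\;x_t^\top]$ is persistently exciting. Fix $T>0$ and a compact set of irreducible parameters. If no $\alpha$ exists, then there are times $t_k\ge0$, parameters $\theta_k$ in this set, and unit vectors $v_k$ with

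$$\int_0^T\|J(x_{t_k+\tau},\theta_k)v_k\|^2d\tau\to0.$$

The bounds in (2) do not depend on $t$. By Montel's theorem, along a subsequence the shifts $x_{t_k+\cdot}$ converge locally uniformly to a nearly band-limited trajectory $y$. We may also assume that $\theta_k\to\bar\theta$ and $v_k\to v$. The lower bound in (7) passes to $[\,1\;\;y_t^\top]$, so $y$ is not contained in a hyperplane. But $J(y_\tau,\bar\theta)v=0$ on $[0,T]$, which contradicts Theorem 1.

Conversely, let $v$ perturb only the weights and bias of the first neuron, by $(\tilde w,\tilde b)$. Then

$$J(x_t,\theta)v=\frac{\partial\psi}{\partial z_1^1}\,(\tilde w^\top x_t+\tilde b),$$

and the first factor is bounded. So excitation of $J$ implies excitation of $[\,1\;\;x_t^\top]$.

For the last statement, we argue as in [13]. If condition 1 or 2 fails for Sigmoid or Tanh, then $1$ and the entries of some $a^\ell$ are linearly dependent on $\mathbb R^n$. This gives a null vector of $J$ in layer $\ell+1$. If condition 3 fails, then some bias has no effect on the output. ∎

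The next example shows that (2) cannot be required for just one $\epsilon$, however small.

***Example** 4:* Fix $\epsilon>0$ and let $x_t=(\sin\epsilon t,\ e^{\sin\epsilon t})$. This trajectory is entire and periodic, it satisfies (2) for this $\epsilon$, and $[\,1\;\;x_t^\top]$ is persistently exciting. Take the Sigmoid network $\psi=c_0+c_1\sigma(w^\top x+b)$ at $w=(1,0)$, $b=0$, $c_1=1$. Since $(1+e^s)\sigma'(s)=\sigma(s)$, along the trajectory we have

$$\frac{\partial\psi}{\partial b}+\frac{\partial\psi}{\partial w_2}-\frac{\partial\psi}{\partial c_1}=0.$$

So a signal with infinitely many spectral lines fails to excite one neuron, while a circle excites every irreducible network on $\mathbb R^2$.

Nonlinear oscillators, such as the Van der Pol system, can be handled by a different argument at the input layer.

***Proposition** 2: Let $\sigma$ have logistic type. Theorems 1 and 2 remain true if $x_t$ is a polynomial function of an attracting periodic solution $\xi_t$ of a polynomial differential equation.*

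*Proof:* The shifts of $x$ form a compact family, so only Lemma 2 needs to be replaced. Let $K$ be the field of rational functions of $\xi_t$. Suppose that $e^{g(\xi_t)}\in K$, where $g$ is a real polynomial and $g(\xi_t)$ is non-constant. Taking real parts, we can write $e^g=F/G$ on the orbit for real polynomials $F$ and $G$. After a time shift, $G(\xi_0)\ne0$.

Let $\mathcal Z$ be the real zero set of all polynomials that vanish on the orbit. These polynomials are closed under differentiation along the vector field, so $\mathcal Z$ is invariant. One of them is $G\dot F-F\dot G-FG\dot g$. By analyticity, a solution that starts in $\mathcal Z$ near $\xi_0$ therefore satisfies $Fe^{-g}=aG$ for all $t\ge0$, with some constant $a$. Because the orbit is attracting, this solution accumulates at $\xi_0$, and so $a=1$.

Thus $(g,F/G)$ maps the intersection of $\mathcal Z$ with a small ball around $\xi_0$ into the graph of the exponential. The image is semialgebraic and contains an arc. This is impossible, since the exponential is not an algebraic function. ∎

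### B. The Level of Excitation

Theorem 2 does not estimate $\alpha$. This subsection determines how it scales when the last hidden layer is wide and random. The case $L=1$ is the architecture studied in [3].

Let $x$ be a *multisine*, that is, a constant plus finitely many sinusoids. Writing its frequencies as integer combinations of rationally independent ones gives $x_t=X(\omega t)$. Here $X$ is a trigonometric polynomial on a torus $\mathbb T$, on which $\omega t$ is equidistributed. We regard functions of $x_t$ as functions on $\mathbb T$, with $L^2$ norm $\|\cdot\|_2$. The *level of excitation* is

$$\lambda=\min_{\|v\|=1}\ \lim_{T\to\infty}\frac1T\int_0^T\|J(x_t,\theta)v\|^2dt=\min_{\|v\|=1}\|Jv\|_2^2.$$

It is the supremum of the ratios $\alpha/T$ allowed in (7).

***Theorem** 3: Let $\sigma$ be Sigmoid or Tanh, and let $x$ be a multisine that is not contained in a hyperplane. Fix the first $L-1$ layers of an irreducible network. Let $d$ be the maximal rank of the derivative of $y=a^{L-1}$ on $\mathbb T$.*

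*Draw the rows $(w_i,b_i)$, $i=1,\dots,m$, of layer $L$ independently from a fixed bounded density with compact support. Let the columns of $W^{L+1}$ have norm at least $1/m$. There are constants $c,C>0$ such that for all $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\exp\!\big(-Cm^{1/d}\log^2(m/\delta)\big)\ \le\ \lambda\ \le\ C\exp\!\big(-cm^{1/d}\big).$$

The upper bound is a version of the familiar approximation argument for smooth kernels [19]. The lower bound uses the leave-one-out method from random matrix theory [20] and the periodization test for Riesz sequences [21]. Its key step is to continue a neuron to imaginary weights and bias $-\infty$, where it becomes a Fourier mode. The next lemma carries bounds from such complex parameters back to real ones.

***Lemma** 3: Let $\mathcal O\subset\mathbb C^k$ be open and connected, and let $\mathcal A\subset\mathcal O$ and $\mathcal B\subset\mathcal O\cap\mathbb R^k$ be compact. There is a constant $C$ with the following property. If $f$ is holomorphic on $\mathcal O$, $|f|\le1$, and $\max_{\mathcal A}|f|\ge e^{-\Lambda}$, then for all $\epsilon\in(0,1)$,*

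$$\operatorname{vol}\{\xi\in\mathcal B:\ \log|f(\xi)|<-C\Lambda\log(2/\epsilon)\}\le\epsilon.$$

*Proof:* We use Cartan's estimate [22, Ch. I, Thm. 11]. Let $g$ be holomorphic on $|\tau|\le2e\rho$, with $|g|\le1$ and $|g(0)|\ge e^{-\Lambda}$. Then $\log|g|\ge-C_0\Lambda\log(2/\epsilon)$ on $|\tau|\le\rho$, outside of discs whose radii sum to at most $\epsilon\rho$. The constant $C_0$ is absolute.

In particular, each segment in $|\tau|\le\rho$ contains a point with $\log|g|\ge-C\Lambda$, where $C$ depends only on the ratio of its length to $\rho$. By changing one coordinate at a time, a bound of this form for $f$ can be moved from a point of $\mathcal O$ to within a prescribed distance of any nearby target. If the target is real, the new point can be taken real. By connectedness and compactness, a bounded number of moves leads from any point of $\mathcal A$ into a given real ball in $\mathcal O$.

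Now cover $\mathcal B$ by finitely many small real balls, and choose a point with $\log|f|\ge-C\Lambda$ in each. Apply Cartan's estimate on every real line through this point, integrate in polar coordinates, and rescale $\epsilon$. ∎

***Lemma** 4: In the setting of Theorem 3, let $u_1=1,u_2,\dots,u_r$ be fixed, linearly independent, real analytic functions on $\mathbb T$. Set $z_i=w_i^\top y+b_i$. With probability at least $1-\delta$, the Gram matrix of the functions*

$$1,\qquad\sigma(z_i),\qquad\sigma'(z_i)u_k\qquad(i\le m,\ k\le r)$$

*has smallest eigenvalue at least $\exp(-Cm^{1/d}\log^2(m/\delta))$.*

*Proof:* Factors that are polynomial in $m$ can be absorbed into the bound. Since $\tanh s=2/(1+e^{-2s})-1$, it suffices to treat Sigmoid.

For complex $w$ and $Y$, set $E=e^{w^\top y}$ and define the row of functions

$$\Psi(w,Y)=(1+YE)^{-2}\begin{bmatrix}E^2&Eu_1&\cdots&Eu_r\end{bmatrix}.$$

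The entries of $\Psi_i=\Psi(w_i,e^{b_i})$ are $e^{-2b_i}(\sigma(z_i)-\sigma'(z_i))$ and $e^{-b_i}\sigma'(z_i)u_k$. Since the $b_i$ are bounded and $u_1=1$, it suffices to bound the Gram matrix of $1,\Psi_1,\dots,\Psi_m$.

*Step 1: A well-conditioned family.* Near a point where $y$ has maximal rank, $\mathbb T$ has coordinates $(\eta,\zeta)$ in which $\eta$ consists of $d$ entries of $y$, say the first $d$. Take a small box in these coordinates. With $u=(u_1,\dots,u_r)^\top$, let $H(\eta)$ be the integral of $uu^\top$ over the $\zeta$-side of the box, extended by zero to all $\eta\in\mathbb R^d$. By analyticity, $\int H\,d\eta\succ0$.

The Riemann sums $(2\pi/s)^d\sum_{\nu\in\mathbb Z^d}H(\eta+2\pi\nu/s)$ converge to this integral as $s\to\infty$, uniformly in $\eta$. Fix $s\ge2$ for which they are uniformly positive definite. A finite sum $F(\eta)=\sum_\nu e^{js\nu^\top\eta}c_\nu$, with $c_\nu\in\mathbb C^r$, has period $2\pi/s$ in each variable. Folding $\int F^*HF\,d\eta$ onto one period and applying Parseval's identity gives

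$$\Big\|\sum_\nu e^{js\nu^\top\eta}\,u^\top c_\nu\Big\|_2^2\ge c_0^2\sum_\nu\|c_\nu\|^2, \tag{8}$$

where $c_0>0$ is fixed.

*Step 2: One good complex neuron.* Condition on all neurons except the $i$th. Let $S$ be the complex span of $1$ and the entries of the other $\Psi_k$. Let $N$ be the least positive integer with $N^d>(r+1)m$, so that $\dim S<N^d$.

For $\nu\in\{N,\dots,2N-1\}^d$, set $w^\nu=(js\nu,0)$. The vectors $\nu$ and $2\nu$ are all distinct. So the entries of the rows $\Psi(w^\nu,0)$ are distinct members of the family in (8). We claim that for some $\nu$,

$$\operatorname{dist}\big(\Psi(w^\nu,0)\xi,\,S\big)\ge c_0N^{-d/2}\|\xi\|\qquad\text{for all }\xi\in\mathbb C^{r+1}. \tag{9}$$

Otherwise, each $\nu$ has a unit vector $\xi_\nu$ that violates (9). The $N^d$ projections of $\Psi(w^\nu,0)\xi_\nu$ onto $S$ satisfy a linear relation with a unit coefficient vector. The same combination of the $\Psi(w^\nu,0)\xi_\nu$ then has norm less than $c_0$, contradicting (8).

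Fix this $\nu$. Project the entries of $\Psi(w^\nu,0)$ onto $S^\perp$, and choose an orthonormal basis of their span. Let $\Delta(w,Y)$ be the determinant of the matrix of inner products of the entries of $\Psi(w,Y)$ with this fixed basis. It is holomorphic wherever $1+YE$ has no zeros on $\mathbb T$, and

$$|\Delta(w^\nu,0)|\ge(c_0N^{-d/2})^{r+1},\qquad|\Delta(w,0)|\le Ce^{C\|w\|}. \tag{10}$$

The constants do not depend on $S$.

*Step 3: Return to real neurons.* Let $\rho=\|w^\nu\|$, so that $2\le\rho\le CN$, and let $g(\tau)=\Delta(\tau w^\nu/\rho,0)$. Hadamard's three circles theorem gives

$$\log M(\rho,g)\le\vartheta\log M(1,g)+(1-\vartheta)\log M(2\rho,g),\qquad\vartheta=\frac{\log2}{\log2\rho}.$$

With (10), this shows that $\max_{\mathcal A}|\Delta|\ge e^{-CN\log N}$, where $\mathcal A$ is the set of $(w,0)$ with $w$ in the closed complex unit ball.

Let $\mathcal B$ be a compact real box with $Y\ge0$ that contains the origin and the support of $(w_i,e^{b_i})$. The set $\mathcal A\cup\mathcal B$ is connected, and $|1+YE|\ge1$ on it. So it has a fixed connected neighborhood on which $\Delta$ is holomorphic and $|\Delta|\le C$. Since $(w_i,e^{b_i})$ has a bounded density, Lemma 3 shows that with probability at least $1-\delta/m$,

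$$|\Delta(w_i,e^{b_i})|\ge\epsilon_m:=\exp\!\big(-Cm^{1/d}\log^2(m/\delta)\big).$$

The matrix defining $\Delta$ has fixed size and has bounded entries on $\mathcal B$. So on this event, $\operatorname{dist}(\Psi_i\xi,S)\ge c\epsilon_m\|\xi\|$ for all $\xi$.

By a union bound, this holds for every $i$ with probability at least $1-\delta$. Then any $f=\xi_0+\sum_i\Psi_i\xi_i$ satisfies $\|\xi_i\|\le C\|f\|_2/\epsilon_m$ for $i\ge1$, and $|\xi_0|\le\|f\|_2+C\sum_{i\ge1}\|\xi_i\|$. The lemma follows. ∎

*Proof of Theorem 3:* For the lower bound, let $U$ be spanned by $1$, the entries of $y$, and their derivatives with respect to the parameters of the first $L-1$ layers. This space depends neither on $m$ nor on the random weights, and it contains every $\tilde z^L_i$. Apply Lemma 4, with $\delta/2$, to an orthonormal basis of $U$. Call the resulting eigenvalue bound $\mu$. By (6),

$$\|Jv\|_2^2\ge\mu\Big(\|\tilde b^{L+1}\|^2+\|\tilde W^{L+1}\|_F^2+m^{-2}\sum_i\|\tilde z_i^L\|_2^2\Big). \tag{11}$$

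If $L=1$, then $\|\tilde z_i^1\|_2^2\ge c(\tilde b_i^2+\|\tilde w_i\|^2)$, because $x$ is not contained in a hyperplane. This gives the bound.

If $L\ge2$, the entries of $\tilde z^{L-1}$ range over a fixed finite-dimensional subspace of $K_{L-2}$. An injective linear map on a finite-dimensional space is bounded below, so (5) and (6) give

$$\|\tilde z_i^L\|_2^2\ge c\Big(\tilde b_i^2+\|\tilde w_i\|^2+\sum_kw_{ik}^2\|\tilde z_k^{L-1}\|_2^2\Big).$$

With probability at least $1-\delta/2$, we have $|w_{1k}|\ge c\delta$ for all $k$. The backward induction in the proof of Theorem 1 shows that the first $L-1$ blocks of $v$ map injectively to $\tilde z^{L-1}$. This map is fixed, so it is also bounded below. Then (11) yields $\|Jv\|_2^2\ge c\mu\,\delta^2m^{-2}\|v\|^2$, as required.

For the upper bound, note that $y(\mathbb T)$ is a compact subanalytic set of dimension $d$. The uniformization theorem [23, Thm. 0.1] states that such a set is the analytic image of a compact $d$-dimensional analytic manifold. Using small charts, we obtain maps $h_1,\dots,h_p$ with these properties:

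- Each is holomorphic on the unit ball of $\mathbb C^d$ and real at real points.
- Their images of the real ball of radius $1/2$ cover $y(\mathbb T)$.
- $|\operatorname{Im}w^\top h_k|\le1$ for all $w$ in the support of the density.

Let $q$ be the largest integer with $pq^d<m$. There is a unit vector $\xi\in\mathbb R^m$ for which each function $\sum_i\xi_i\sigma(w_i^\top h_k+b_i)$ vanishes to order $q$ at the origin, since this imposes at most $pq^d$ linear conditions. These functions are bounded by $C\sqrt m$ on the unit ball. By the Schwarz lemma, they are bounded by $C\sqrt m\,2^{-q}$ on the ball of radius $1/2$. Perturbing one row of $W^{L+1}$ by $\xi$ gives $\lambda\le Cm4^{-q}$, which completes the proof. ∎

***Remark** 2:* Using charts that cover a ball in $\mathbb R^n$, the same argument gives $\alpha/T\le C\exp(-cm^{1/n})$ for every bounded trajectory. So a multisine with $d=n$ attains the best possible power of $m$ in the exponent.

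### C. Reference Tracking

Consider the plant and reference model

$$\dot x_t=Ax_t+B\big(u_t+\psi(x_t,\theta^\star)\big),\qquad\dot{\hat x}_t=A\hat x_t+Br_t,$$

where $A$ is Hurwitz, $B$ has full column rank, and $\theta^\star$ is unknown. Let $e_t=x_t-\hat x_t$, let $P$ solve $A^\top P+PA=-I$, and let $\gamma>0$. The gradient controller that adapts all layers is

$$u_t=r_t-\psi(x_t,\theta_t),\qquad\dot\theta_t=\gamma J(x_t,\theta_t)^\top B^\top Pe_t. \tag{12}$$

***Corollary** 1: Let $\theta^\star$ be irreducible and let $r$ be nearly band-limited. Under (12), the equilibrium $(e,\theta)=(0,\theta^\star)$ is locally exponentially stable, uniformly in the initial time, if and only if $[\,1\;\;\hat x_t^\top]$ is persistently exciting.*

*In particular, say that the input is scalar, $(A,B)$ is controllable, and $r$ is a constant plus $N$ non-zero sinusoids with distinct positive frequencies. Then this stability holds if and only if $2N\ge n$.*

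*Proof:* With $\tilde\theta=\theta-\theta^\star$ and $\Omega_t=BJ(\hat x_t,\theta^\star)$, the linearization of the closed loop is

$$\dot e_t=Ae_t-\Omega_t\tilde\theta_t,\qquad\dot{\tilde\theta}_t=\gamma\,\Omega_t^\top Pe_t.$$

Near the equilibrium, the derivative of the closed-loop vector field is bounded and Lipschitz, uniformly in $t$. So the equilibrium is exponentially stable if and only if the linearization is [24, Thm. 4.15]. When $\Omega_t$ and $\dot\Omega_t$ are bounded, as they are here, this linear system is exponentially stable if and only if $\Omega_t$ is persistently exciting [25]. Since $B$ has full column rank, this is equivalent to excitation of $J(\hat x_t,\theta^\star)$.

The steady state $\bar x_t=\int_0^\infty e^{A\tau}Br_{t-\tau}d\tau$ is nearly band-limited, and $\hat x_t-\bar x_t\to0$. A vanishing perturbation does not affect excitation of a bounded signal, since $T$ can be enlarged to cover the transient. So Theorem 2, applied to $\bar x$, proves the first statement.

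For the second, time averages of a multisine converge uniformly in the starting time. Hence excitation holds exactly when no $w\ne0$ makes $w^\top\bar x_t$ constant. This function is constant exactly when $w^\top(sI-A)^{-1}B$ vanishes at the $2N$ points $\pm j\omega_k$, where the $\omega_k$ are the frequencies. By controllability, $w\mapsto w^\top\operatorname{adj}(sI-A)B$ is a bijection onto the real polynomials of degree less than $n$. So such a $w$ exists if and only if $2N<n$. ∎

***Remark** 3:* If only the output layer is adapted, as in [3], one sinusoid suffices in any dimension. Indeed, restrict the first layer to the affine hull of the steady-state orbit. The restricted network is irreducible for all parameters outside finitely many proper affine subspaces. Theorem 2 then applies to it, and $[\,1\;\;(a^L)^\top]$ is a block of its Jacobian.

***Remark** 4:* Take $L=1$ in the scalar-input case, with $2N\ge n$ and the random network of Theorem 3. A periodic input has $d=1$, however many harmonics it contains, and gives $\lambda=\exp(-m^{1+o(1)})$.

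An input with $n$ rationally independent frequencies has $d=n$, and gives the optimal $\lambda=\exp(-m^{1/n+o(1)})$. To see that $d=n$, note that each sinusoid moves the state along an ellipse. The polynomial argument above shows that any $k$ of these ellipses span a space of dimension $\min\{2k,n\}\ge k$. Rado's theorem on independent transversals then gives linearly independent tangent vectors, one from each ellipse.

## IV. Conclusion

This paper shows that an irreducible deep network is excited by exactly the same band-limited trajectories as an affine model. This turns the excitation assumption of deep adaptive control into a count of frequencies. The cost of a large network lies in the level of excitation, which was determined for one wide random layer up to logarithmic factors in the exponent. The convergence result for all layers is local, and it assumes that the network represents the uncertainty exactly. The size of its region of attraction, and the level of excitation when all layers grow together, remain open.
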